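\documentclass[12pt,reqno]{amsart}
\usepackage{amssymb,amsmath,hyperref}
\newtheorem{thm}{Theorem}[section]
\newtheorem{lem}[thm]{Lemma}
\newtheorem{prop}[thm]{Proposition}
\theoremstyle{definition}
\newtheorem{defn}{Definition}[section]
\newtheorem{rem}{Remark}[section]
\numberwithin{equation}{section}
\newcommand{\R}{{\mathbb R}}
\newcommand{\calE}{{\mathcal E}}
\newcommand{\calF}{{\mathcal F}}
\newcommand{\calG}{{\mathcal G}}
\newcommand{\calH}{{\mathcal H}}
\newcommand{\calK}{{\mathcal K}}
\newcommand{\tg}{t_{\rm gen}}

\begin{document}

\title[Generic Step Lengths for Discretized Gradient Flow]
{Generic Step Lengths for Discretized Gradient Flow in Manifold Learning}
\author{Claude}
\date{Autonomous unpublished manuscript}
\subjclass[2020]{58D10, 57R40, 53A07, 68T99}
\keywords{Manifold learning, spaces of embeddings, reach, focal points}

\begin{abstract}
A discretized gradient flow moves an embedding $\phi$ of a closed $k$-manifold in $\R^N$ along a line $\phi+tu$, where $u$ is a normal vector field. Gold and Rosenberg estimated how long this line consists of embeddings, and the best estimate valid for every $u$ is the reach. We prove that if $N\geq 3k+1$, then after almost every perturbation of $u$ in an explicit finite dimensional family of normal fields, $\phi+tu$ is an embedding for all real $t$. The dimension $3k+1$ is optimal. For $N\leq 2k+1$ perturbation never improves on the reach. In the remaining dimensions we give a sharp bound in terms of the principal curvatures of multiplicity at least $N-2k$, and we find the exact step length for every real analytic embedding. For $N\geq 3k+1$ we also bound the reach after an arbitrarily long step, and we show that one small weighted volume term in the penalty keeps all iterates embedded.
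\end{abstract}

\maketitle

\section{Introduction}

In manifold learning one looks for a $k$-dimensional submanifold of $\R^N$, with $k$ much smaller than $N$, that passes near a given set of data. Gold and Rosenberg \cite{GR} treat this as the minimization of a penalty function $P$ on the space $\calE={\rm Emb}(M,\R^N)$ of smooth embeddings of a fixed compact manifold $M$. When $P$ does not depend on the parametrization, its $L^2$ gradient is normal to $\phi(M)$. A step of gradient descent then replaces $\phi$ by $\phi+tu$ for a normal field $u$, and one needs to know for which $t$ the result lies in $\calE$.

The main theorem of \cite{GR} says that for $|u|\leq1$ one can go as far as $t^*=\min\{K^{-1},\delta/3\}$. Here $K$ is the largest principal curvature, and $\delta$ controls the meeting of normal segments based at different points. By the work of Federer \cite{Fed}, the optimal constant in such a statement is the reach $\tau$ of $\phi(M)$. Thus a single thin neck or tight bend limits the guaranteed step on the whole manifold.

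We show that in the dimensions relevant to manifold learning, this limit comes only from exceptional directions. We add to $u$ the normal part of an affine vector field on $\R^N$, and let $\tg(\phi)$ be the step length that is safe for every $u$ and almost every such addition (Definition \ref{def:tg}). The added field may be arbitrarily small, so a descent direction stays a descent direction. Let $K_m$ be the largest principal curvature of multiplicity at least $m$, so that $K=K_1\geq K_2\geq\cdots$. Our main result, Theorem \ref{thm:main}, gives for every embedding $\phi$
\[
\begin{array}{ll}
\tg(\phi)=\tau & \text{if } N\leq 2k+1,\\[2pt]
\tg(\phi)\geq 1/K_{N-2k}\quad & \text{if } 2k+2\leq N\leq 3k,\\[2pt]
\tg(\phi)=\infty & \text{if } N\geq 3k+1.
\end{array}
\]
So $\delta$ drops out of the estimate at $N=2k+2$, and curvature drops out at $N=3k+1$. The middle bound is attained for every pair $(k,N)$ in its range. In that range we also show that $\tg=\infty$ for a dense set of embeddings, and we compute $\tg$ for all real analytic ones.

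Two further results concern the use of long steps when $N\geq3k+1$. Theorem \ref{thm:quant} shows that after a random perturbation of size $\sigma$, the reach at time $t$ is at least a multiple of $\sigma^2(1+|t|)$, for all $t$ at once and with high probability. Theorem \ref{thm:iter} takes up the suggestion in \cite[\S6]{GR} that an extra penalty term might keep the flow in $\calE$. For the discretized flow, a generic and arbitrarily small weighted volume does this, for all sequences of rational step sizes.

We discuss earlier work in \S2 and outline the proof in \S3. \S4 gives a condition under which almost every step is an embedding, and \S5 proves the main theorem. \S6 contains the two further results, and \S7 lists some open points. A Gaussian estimate needed in \S6 is proved in Appendix A.

\medskip
We end with the precise definition. Throughout, $M$ is compact without boundary, $k=\dim M\geq1$, and all fields are smooth. We identify $M$ with $\phi(M)$, write $\Pi_x$ for the orthogonal projection of $\R^N$ onto the normal space at $x$, and put $\|v\|=\max_M|v|$. Let $\calG$ be the space of $N\times(N+1)$ matrices, with Lebesgue measure. For $G\in\calG$ set
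\[
\xi_G(x)=\Pi_xG\hat x,\qquad \hat x=(x,1)\in\R^{N+1}.
\]

\begin{defn}\label{def:tg}
The \emph{generic step length} $\tg(\phi)$ is the largest $r\in[0,\infty]$ with the following property. For every normal field $u$ and almost every $G\in\calG$, the field $v=u+\xi_G$ is such that $\phi_t=\phi+tv$ is an embedding for all $t$ with $|t|\,\|v\|<r$.
\end{defn}

A largest $r$ exists because a countable union of null sets is null.

\section{Related work}

The step length problem was posed in \cite{Gold,GR}. Its worst case form is settled by the fact that the endpoint map $(x,w)\mapsto x+w$ is a diffeomorphism onto its image on normal vectors of length less than $\tau$, and is not injective on any larger tube. This goes back to Federer \cite{Fed}. Platt and S\'anchez Gal\'an \cite[\S2, Thm.~B.1]{PS} give a proof, along with certified lower bounds for $\tau$, and Aamari et al.\ \cite{AKC} express $\tau$ through curvature and bottlenecks. In particular, the inequality $\tg\geq\tau$ is not new. We know of no earlier result on generic normal steps longer than the reach.

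Our lower bounds use general position in the manner of Whitney \cite{Wh}. Obtaining embeddings from almost every linear perturbation is a device of Sauer, Yorke and Casdagli \cite{SYC}, and Ichiki \cite{I1,I2} proves general transversality theorems for such perturbations, including versions with Hausdorff measures. If $u$ could be perturbed in all directions, this kind of count would give a line of embeddings for $N\geq2k+2$. For normal fields that conclusion is false up to $N=3k$, because the perturbation acts through the endpoint map, which is fixed and may be very degenerate. The transversality statement that we use for generic $\phi$ is a special case of Looijenga's theorem on distance squared functions \cite{Lo}.

The method of \S6.1, a net on the set of chords combined with a Gaussian estimate, follows Baraniuk and Wakin's work on random projections \cite{BW}. The reach of linear images of a manifold is bounded in \cite{EW}, the reach of Gaussian embeddings is studied in \cite{AKTW}, and \cite[Thm.~4.19]{Fed} controls the reach under an ambient diffeomorphism. In our setting the unperturbed map $\phi+tu$ may even be constant. Finally, self-intersections are often prevented by energies that blow up on contact, as in \cite{YSC}. The term added in \S6.2 has no such singularity.

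\section{Proof Outline for the Generic Step Length}

\subsection{General Overview}
Put $n=N-k$. The map $\phi_t$ is the section $tv$ of the normal bundle $\nu$ followed by the endpoint map $E$. It has a double point when the $(2k+1)$-parameter family of pairs $(tv(x),tv(y))$, $x\neq y$, meets
\[
Z=\{(a,b)\in\nu\times\nu: E(a)=E(b)\}.
\]
Almost every $v$ avoids $Z$ if $Z$ has measure zero in dimension $2N-(2k+1)=2n-1$. Where $E$ is regular, $Z$ has dimension $N$, which accounts for the threshold $2k+2$. Focal points of multiplicity $m$ can contribute a piece of dimension $N-1+m$, and this reaches $2n-1$ when $m=N-2k$. Since $m\leq k$, no such piece exists for $N\geq 3k+1$.

\subsection{Location of the Key Steps}
Theorem \ref{thm:cond} makes this count rigorous with no regularity assumption on the focal set, and also treats points where $\phi_t$ is not an immersion. Propositions \ref{prop:K}--\ref{prop:an} verify its hypothesis in three situations. Propositions \ref{prop:low} and \ref{prop:obs} give the upper bounds, by constructing singularities that survive all small normal perturbations.

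\section{A Condition for Almost Every Step to be an Embedding}

\subsection{Notation and Definitions}
\begin{enumerate}
\item Points of $\nu$ are written $a=(x,w)$, with $|a|=|w|$ and $ta=(x,tw)$. We set $\nu_{<r}=\{|a|<r\}$ and $E(x,w)=x+w$. The fibers $\nu_x$ have dimension $n=N-k$, and $\dim\nu=N$.

\item $S_a$ is the shape operator of $M$ at $x$ in the direction $w$. It is symmetric, and linear in $w$. The normal connection $\nabla^\perp$ splits $T_a\nu=T_xM\oplus\nu_x$, and $dE_a(X,\zeta)=(I-S_a)X+\zeta$. Hence
\begin{equation}\label{dphi}
d\phi_t(X)=(I-S_{(x,tv(x))})X+t\nabla^\perp_Xv,
\end{equation}
where the first term is tangent and the second is normal.

\item $\calK_a=\ker(I-S_a)$, which we identify with $\ker dE_a$, and $\Sigma_m=\{a:\dim\calK_a=m\}$.

\item $\calH^s$ is $s$-dimensional Hausdorff measure. Locally Lipschitz maps preserve $\calH^s$-null sets, and $\calH^s(A)=0$ implies $\calH^{s+j}(A\times\R^j)=0$. A line through the origin of $\nu_x$ contains at most $k$ critical points of $E$, so by Fubini's theorem
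\begin{equation}\label{null}
\calH^N(\Sigma_m)=0\quad\text{for } m\geq1 .
\end{equation}

\item $K_m$ is the supremum of $|\lambda|$ over all eigenvalues $\lambda$ of multiplicity at least $m$ of the operators $S_a$ with $|a|=1$. If there are none, as happens for $m>k$, then $K_m=0$ and $1/K_m=\infty$.

\item The reach is given by Federer's formula \cite[Thm.~4.18]{Fed}
\begin{equation}\label{fed}
\tau^{-1}=\sup_{x\neq y\in M}\frac{2|\Pi_x(y-x)|}{|y-x|^2}.
\end{equation}
\end{enumerate}

\subsection{Avoiding Thin Sets}
In this subsection $N\geq2k+2$, or equivalently $2n-1>N$.

\begin{defn}
A set $A\subset\nu$ is \emph{thin} if there are an integer $0\leq j\leq k$ and a submanifold $Y\supset A$ of $\nu$ such that $\calH^{2n-1-j}(A)=0$ and
\[
\dim(\calK_a\cap T_aY)\leq j,\qquad \dim\calK_a\leq j+1\qquad\text{for all } a\in A.
\]
\end{defn}

Taking $Y=\nu$ and $j=m$, we see that $\Sigma_m$ is thin if $\calH^{2n-1-m}(\Sigma_m)=0$. In particular, $\Sigma_0$ is thin.

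\begin{lem}\label{lem:onto}
For $x\neq y$, the linear map $G\mapsto(\xi_G(x),\xi_G(y))$ is onto $\nu_x\oplus\nu_y$. For $0\neq X\in T_xM$, the linear map $G\mapsto(\xi_G(x),\nabla_X^\perp\xi_G)$ is onto $\nu_x\oplus\nu_x$.
\end{lem}

\begin{proof}
The vectors $\hat x,\hat y$ are independent, so $G\hat x$ and $G\hat y$ can be prescribed freely. The same holds for $\hat x$ and $(X,0)$, and $\nabla^\perp_X\xi_G=\Pi_xG(X,0)+\Pi_x\,d\Pi(X)\,G\hat x$.
\end{proof}

\begin{lem}\label{lem:avoid}
Let $D,W$ be manifolds and $F:\calG\times D\to W$ a submersion. If $Z\subset W$ and $\calH^{\dim W-\dim D}(Z)=0$, then $F(\{G\}\times D)$ misses $Z$ for almost every $G$.
\end{lem}

\begin{proof}
In local coordinates $F$ is a projection with fibers of dimension $\dim\calG+\dim D-\dim W$. By \S4.1(4), $F^{-1}(Z)$ is $\calH^{\dim\calG}$-null, and so is its projection to $\calG$.
\end{proof}

\begin{thm}\label{thm:cond}
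Let $N\geq2k+2$ and $r\in(0,\infty]$. If $\nu_{<r}$ is covered by countably many thin sets, then $\tg(\phi)\geq r$.
\end{thm}

\begin{proof}
Fix $u$, and write $v=u+\xi_G$. Since $M$ is compact, it suffices to exclude double points and singular points of $\phi_t$ for $t\neq0$ and $|t|\,\|v\|<r$.

\smallskip
\noindent\emph{Double points.} We claim that $Z_r=\{(a,b)\in\nu_{<r}\times\nu_{<r}:E(a)=E(b)\}$ is $\calH^{2n-1}$-null. Let $A_1,A_2$ be thin, with data $(j_1,Y_1)$ and $(j_2,Y_2)$. By the symmetry of $Z_r$, it is enough to consider $Z_r\cap(A_1\times A_2)$ when $j_2\leq j_1$. At $b\in A_2$ the kernel of $d(E|_{Y_2})$ has dimension at most $j_1$. So there are a neighborhood $U$ of $b$ in $Y_2$ and a smooth map $h:U\to\R^{j_1}$ such that $(E,h)$ is bi-Lipschitz on $U$. Then $Z_r\cap(A_1\times U)$ is the image of a subset of $A_1\times\R^{j_1}$ under the locally Lipschitz map
\[
(a,s)\mapsto\big(a,(E,h)^{-1}(E(a),s)\big),
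\]
and is therefore $\calH^{2n-1}$-null. Countably many such $U$ cover $A_2$, which proves the claim.

Let $D=\{(x,y,t):x\neq y,\ t\neq0\}$. By Lemma \ref{lem:onto},
\[
F(G,x,y,t)=\big((x,tv(x)),(y,tv(y))\big)
\]
is a submersion to $\nu\times\nu$. As $2N-\dim D=2n-1$, Lemma \ref{lem:avoid} shows that for almost every $G$ all the maps $\phi_t$ in question are injective.

\smallskip
\noindent\emph{Singular points.} Let $W$ be the manifold of all $(x,X,w,\zeta)$ with $X\in T_xM$ a unit vector and $w,\zeta\in\nu_x$. It has dimension $2k-1+2n$. Let
\[
Z'_r=\{(x,X,w,0)\in W: |w|<r,\ X\in\calK_{(x,w)}\}.
\]
Let $A$ be thin with integer $j$, and let $a\in A$. For $a'$ near $a$, the sum of the eigenspaces of $S_{a'}$ with eigenvalues near $1$ is a smooth vector bundle of rank $\dim\calK_a\leq j+1$ which contains $\calK_{a'}$. Its unit spheres have dimension at most $j$. Thus the part of $Z'_r$ over $A$ is locally a Lipschitz image of a subset of $A\times\R^j$, and $\calH^{2n-1}(Z'_r)=0$.

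Let $D=\{(x,X,t):|X|=1,\ t\neq0\}$, of dimension $2k$. By Lemma \ref{lem:onto}, $F(G,x,X,t)=(x,X,tv(x),\nabla^\perp_Xv)$ is a submersion to $W$. By Lemma \ref{lem:avoid} it misses $Z'_r$ for almost every $G$. By (\ref{dphi}), the maps $\phi_t$ are then immersions.
\end{proof}

\section{Computing the Generic Step Length}

The exact answer for $N\geq2k+2$ involves the following families of focal points.

\begin{defn}\label{def:obs}
Let $N\geq 2k+2$. A nonempty submanifold $Y$ of $\nu$, contained in a single $\Sigma_m$, is an \emph{obstruction} if either
\begin{enumerate}
\item[(A)] $\dim Y+m=2n-1$, and $\calK_a\subset T_aY$ for all $a\in Y$; or
\item[(B)] $\dim Y+m\geq 2n$.
\end{enumerate}
Let $\rho(\phi)$ be the infimum of $|a|$ over all points of all obstructions, with $\rho(\phi)=\infty$ if there are none.
\end{defn}

Since $\dim Y\leq N<2n-1$, an obstruction has $m\geq1$.

\subsection{Lower Bounds}

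\begin{prop}\label{prop:K}
If $N\geq2k+2$, then $\tg(\phi)\geq1/K_{N-2k}$.
\end{prop}

\begin{proof}
If $a\in\Sigma_m$ with $m\geq N-2k$, then $1/|a|$ is an eigenvalue of $S_{a/|a|}$ of multiplicity $m$, so $|a|\geq1/K_{N-2k}$. Hence $\nu_{<1/K_{N-2k}}$ is covered by the $\Sigma_m$ with $m\leq N-2k-1$. For these $m$ we have $2n-1-m\geq N$, so $\Sigma_m$ is thin by (\ref{null}) if $m\geq1$. Since $\Sigma_0$ is also thin, Theorem \ref{thm:cond} applies.
\end{proof}

\begin{prop}\label{prop:gen}
Let $N\geq2k+2$. For almost every polynomial map $\Psi:\R^N\to\R^N$ of degree at most two for which $\psi=\phi+\Psi\circ\phi$ is an embedding, we have $\tg(\psi)=\infty$.
\end{prop}

\begin{proof}
On the open set of $(\Psi,x,c)$ with $\psi\in\calE$, $x\in M$ and $c\in\R^N\setminus\{\psi(x)\}$, consider the $2$-jet at $x$ of the function $\frac12|\psi-c|^2$. This defines a submersion to $J^2(M,\R)$. Indeed, put $w=c-\psi(x)$ and vary $\Psi$ by $hw$, with $h$ a scalar polynomial of degree at most two. The function varies by $(h\circ\phi)\,w\cdot(\psi-c)$. The factor $w\cdot(\psi-c)$ is nonzero at $x$, and the $2$-jet of $h\circ\phi$ at $x$ is arbitrary.

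The jets of critical points with Hessian of nullity $m$ form a submanifold of codimension $k+m(m+1)/2$. The point $x$ is critical exactly when $w$ is normal to $\psi$ at $x$, and the Hessian is then $I-S_{(x,w)}$ \cite[\S6]{Mil}. By parametric transversality, for almost every $\Psi$ and each $m\geq1$ the set $\Sigma_m$ of $\psi$ is empty or a manifold of dimension $N-m(m+1)/2$. This is less than $2n-1-m$. So every $\Sigma_m$ is thin, and Theorem \ref{thm:cond} applies with $r=\infty$.
\end{proof}

\begin{prop}\label{prop:an}
If $N\geq2k+2$ and $\phi(M)$ is real analytic, then $\tg(\phi)\geq\rho(\phi)$.
\end{prop}

\begin{proof}
We first show that any analytic submanifold $Y_0$ of $\nu$ is a countable union of analytic submanifolds $Y$ on each of which $m=\dim\calK_a$ and $m'=\dim(\calK_a\cap T_aY)$ are constant. We use induction on $\dim Y_0$, and may assume that $Y_0$ is connected and lies in one chart. The set where both $dE$ and $d(E|_{Y_0})$ attain their largest rank on $Y_0$ is open in $Y_0$, and serves as one $Y$. Its complement lies in the zero set of an analytic function $g\not\equiv0$, a product of two minors. Each zero of $g$ has finite order, so it lies on one of the countably many analytic hypersurfaces $\{\partial^\beta g=0,\ d\partial^\beta g\neq0\}$ of $Y_0$. The induction hypothesis applies to these.

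Now take $Y_0=\nu_{<\rho(\phi)}$. None of the resulting $Y$ is an obstruction. If $m'=m$, this gives $\dim Y+m\leq2n-2$, and we put $j=m$. If $m'<m$, it gives $\dim Y+m\leq 2n-1$, and we put $j=m-1$. In both cases $\dim Y<2n-1-j$, so $Y$ is thin. Apply Theorem \ref{thm:cond}.
\end{proof}

\subsection{Upper Bounds}
Say that a normal field $v$ \emph{fails stably} if, for each $\epsilon>0$, every normal field $v'$ sufficiently $C^2$-close to $v$ has $\phi+tv'\notin\calE$ for some $t$ with $|t-1|<\epsilon$. In that case $\tg(\phi)\leq\|v\|$, as one sees by taking $u=v$ and $G$ small in Definition \ref{def:tg}.

We will construct $v$ only near one or two points of $M$. If $|v|<r$ at these points, cutoff functions extend the germs to a field with $\|v\|<r$. The tangent plane to the graph of $v$ at $a$ can be any $k$-plane in $T_a\nu$ transverse to the fiber, and such planes are dense among all $k$-planes.

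\begin{prop}\label{prop:low}
If $N\leq2k+1$ and $r>\tau$, then some $v$ with $\|v\|<r$ fails stably.
\end{prop}

\begin{proof}
By (\ref{fed}) there are $x\neq y$ and $s<r$ with $|y-x|^2<2s|\Pi_x(y-x)|$. If $w$ has length $s$ and the direction of $\Pi_x(y-x)$, then $|x+w-y|<|w|$. So the open set
\[
U=\{a\in\nu_{<r}:{\rm dist}(E(a),M)<|a|\}
\]
is nonempty. By (\ref{null}) it contains a regular point of $E$, so $E(U)$ has interior points. By Sard's theorem, some $a=(x_a,w_a)\in U$ maps to a regular value $c$. Let $x_b$ be a point of $M$ closest to $c$, and set $b=(x_b,w_b)$ with $w_b=c-x_b$. Then $b\in\nu$, $E(b)=E(a)$ and $|b|<|a|<r$. In particular $x_a\neq x_b$, and $w_a-w_b=x_b-x_a\neq0$.

Since $dE_a$ and $dE_b$ are invertible and $N\leq2k+1$, there are $k$-planes $\Gamma_a\subset T_a\nu$ and $\Gamma_b\subset T_b\nu$, transverse to the fibers, with
\[
dE_a(\Gamma_a)+dE_b(\Gamma_b)+\R(w_a-w_b)=\R^N .
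\]
Let the graph of $v$ pass through $a,b$ with these tangent planes. Then $(x,y,t)\mapsto\phi_t(x)-\phi_t(y)$ vanishes at $(x_a,x_b,1)$ and is a submersion there. Such a zero persists under small perturbations of $v$.
\end{proof}

\begin{prop}\label{prop:obs}
If $N\geq2k+2$ and $r>\rho(\phi)$, then some $v$ with $\|v\|<r$ fails stably.
\end{prop}

\begin{proof}
Take an obstruction $Y\subset\Sigma_m\cap\nu_{<r}$ and a point $a=(x,w)\in Y$. We shrink $Y$ around $a$ when needed. The spaces $\calK$ form a smooth bundle over $Y$. Choose a frame $X_0,\dots,X_{m-1}$ for it with $|X_0|=1$.

Extend $X_0$ to a neighborhood of $a$ in $\nu$, as a section of the pullback of $TM$. The function $\langle(I-S)X_0,X_0\rangle$ vanishes on $Y$. Its derivative at $a$ along the radial vector $(0,w)$ is $-\langle S_aX_0,X_0\rangle=-1$. So the radial vector is not tangent to $Y$, and $(a',t)\mapsto a'/t$ embeds a neighborhood of $(a,1)$ in $Y\times\R$ onto a submanifold $\tilde Y$ of $\nu$. Set $d=\dim Y+1-n$. Then $\tilde Y$ has codimension $k-d\geq 0$, and a graph transverse to $\tilde Y$ meets it in dimension $d$.

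\smallskip
\noindent\emph{Case (A).} Here $d=n-m\geq2$, and $E|_Y$ has constant rank $\dim Y-m=2d-1$. So we may assume that $E|_Y$ is a submersion onto a submanifold $V\subset\R^N$ of dimension $2d-1$. Then
\[
\Theta:\tilde Y\to V\times\R,\qquad\Theta(a'/t)=(E(a'),t),
\]
is a submersion to a manifold of dimension $2d$. The fibers of $E|_Y$ have dimension $m\geq1$, so there is a nearby $b\in Y\setminus\{a\}$ with $E(b)=E(a)$. The base points of $a$ and $b$ differ, because $E$ is injective on each fiber of $\nu$.

Choose $d$-planes in $T_a\tilde Y$ and $T_b\tilde Y$ whose images under $d\Theta$ are complementary. Adding complements of $T_a\tilde Y$ and $T_b\tilde Y$ gives $k$-planes $\Gamma_a,\Gamma_b$ transverse to $\tilde Y$, for which $d\Theta(\Gamma_a\cap T_a\tilde Y)$ and $d\Theta(\Gamma_b\cap T_b\tilde Y)$ are complementary. These conditions are open, so we may also assume that $\Gamma_a,\Gamma_b$ are transverse to the fibers of $\nu$.

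Let the graph of $v$ pass through $a,b$ with these tangent planes. Near $a$ and $b$ it meets $\tilde Y$ transversally in two $d$-discs, whose images under $\Theta$ cross transversally at $(E(a),1)$. For $v'$ close to $v$ the corresponding images still meet, at some $(c,t)$ with $t$ close to $1$. Then $\phi+tv'$ takes the value $c$ at two different points.

\smallskip
\noindent\emph{Case (B).} Here $d+m-1\geq n$, so $d\geq1$ and $\tilde Y$ has codimension at most $k-1$. Among the $k$-planes in $T_a\nu$ containing $(X_0(a),0)$, those transverse to $\tilde Y$ therefore form a nonempty open set. Since $n\geq k-1$, the graphs of linear maps $L:T_xM\to\nu_x$ with $\ker L=\R X_0(a)$ are dense among these planes. Fix such an $L$ with graph transverse to $\tilde Y$.

Let $v(x)=w$ and $\nabla^\perp v(x)=L$. Near $x$, the set $M_v=\{y:(y,v(y))\in\tilde Y\}$ is a $d$-manifold, and on it we write $(y,v(y))=a(y)/t(y)$ with $a(y)\in Y$. For $y\in M_v$ and $\lambda\in\R^{m-1}$ put
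\[
X(y,\lambda)=X_0(a(y))+\sum_{i=1}^{m-1}\lambda_iX_i(a(y)),\qquad
g(y,\lambda)=\nabla^\perp_{X(y,\lambda)}v .
\]
A local trivialization of $\nu$ makes $g$ a map to $\R^n$. We have $g(x,0)=0$, and $\partial_\lambda g(x,0)$ has rank $m-1$ by the choice of $L$.

Now add to $v$ a section with zero $1$-jet and Hessian $\beta$ at $x$. This does not change $T_xM_v$, the derivative of $a(y)$ at $x$, or $\partial_\lambda g(x,0)$. It adds $\beta(\cdot,X_0(a))$ to $\partial_yg(x,0)$, and this is an arbitrary linear map $T_xM_v\to\nu_x$. Since $d+m-1\geq n$, we can choose $\beta$ so that $g$ is a submersion at $(x,0)$. For $v'$ close to this $v$ in $C^2$, the corresponding map $g$ then has a zero $(y,\lambda)$ close to $(x,0)$. By (\ref{dphi}), the differential of $\phi+t(y)v'$ at $y$ kills the nonzero vector $X(y,\lambda)$.
\end{proof}

\subsection{The Main Theorem}

\begin{thm}\label{thm:main}
Let $\phi$ be a smooth embedding of a closed $k$-manifold in $\R^N$.
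\begin{enumerate}
\item[(i)] If $N\geq3k+1$, then $\tg(\phi)=\infty$. That is, for every normal field $u$ and almost every $G$, the map $\phi+t(u+\xi_G)$ is an embedding for all $t\in\R$.
\item[(ii)] If $2k+2\leq N\leq3k$, then
\[
1/K_{N-2k}\leq\tg(\phi)\leq\rho(\phi).
\]
The second inequality is an equality whenever $\phi(M)$ is real analytic. Moreover, $\tg=\infty$ on a dense subset of $\calE$.
\item[(iii)] If $N\leq2k+1$, then $\tg(\phi)=\tau$.
\item[(iv)] For each $(k,N)$ with $2k+2\leq N\leq3k$, there is a closed $k$-manifold in $\R^N$ with $\tg=1/K_{N-2k}<1/K_{N-2k+1}$.
\end{enumerate}
In particular, the dimension in {\rm (i)} cannot be lowered for any $k$.
\end{thm}

\begin{proof}
If $N\geq3k+1$, then $K_{N-2k}=0$, so (i) follows from Proposition \ref{prop:K}. Part (ii) combines Propositions \ref{prop:K}, \ref{prop:gen}, \ref{prop:an} and \ref{prop:obs}. Part (iii) follows from Proposition \ref{prop:low} and the inequality $\tg\geq\tau$ recalled in \S2.

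For (iv), let $m=N-2k$, so that $2\leq m\leq k$. Let $M$ be the product of the unit sphere in $\R^{m+1}$ with the sphere of radius $2$ in $\R^{k-m+1}$, included in $\R^N$. If $m=k$, omit the second factor. In a unit normal direction, the shape operator is a scalar $\alpha$ on the first factor and $\beta/2$ on the second, with $\alpha^2+\beta^2\leq1$. Hence $K_m=1$ and $K_{m+1}\leq1/2$.

Let $Y$ consist of those $(x,w)\in\nu_{<2}$ for which $x+w$ has zero component in $\R^{m+1}$. This is a hypersurface of $\nu$ contained in $\Sigma_m$. Through each of its points passes an $m$-sphere in $Y$ on which $E$ is constant, so $\calK_a\subset T_aY$. As $\dim Y+m=N-1+m=2n-1$, $Y$ is an obstruction of type (A). It contains unit vectors, so $\rho\leq1$, and (ii) gives $\tg=1$.
\end{proof}

\begin{rem}
The upper bounds come from $C^2$-open sets of fields, so no other family of small normal perturbations gives a longer step.
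\end{rem}

\begin{rem}
Proposition \ref{prop:K}, and hence (i), also holds for compact manifolds with boundary, which are allowed in \cite{GR}. Extend $\phi$ and $u$ over an open collar, and in the proof of Theorem \ref{thm:cond} replace $\nu_{<r}$ by the union of the $\Sigma_m$ with $m<N-2k$. Compactness was used there only to pass from injective immersions to embeddings.
\end{rem}

\section{Estimates and Iteration for Long Steps}

In this section $N\geq3k+1$.

\subsection{The Reach after a Long Step}
As in \cite{GR}, the estimates are stated in terms of an atlas. Assume that $M$ lies in the closed unit ball of $\R^N$ and that $\|u\|\leq1$. Let $B$ be the closed unit ball of $\R^k$. By compactness there are smooth maps $\alpha_1,\dots,\alpha_J:B\to M$ and a number $\Lambda\geq2$ such that
\begin{enumerate}
\item[(a)] any two points of $M$, equal or not, at Euclidean distance less than $1/\Lambda$ lie in a common $\alpha_i(B)$;
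\item[(b)] $|\alpha_i(p)-\alpha_i(q)|\geq|p-q|/\Lambda$;
\item[(c)] the first and second derivatives of $\alpha_i$, $u\circ\alpha_i$ and $\Pi\circ\alpha_i$ have operator norm at most $\Lambda$.
\end{enumerate}

Let $G$ have independent centered Gaussian entries of variance $1/N$, and condition on the operator norm bound $\|G\|\leq4$. This event has probability at least $1/2$, because before conditioning $\|G\|\leq2+\sqrt{1+1/N}$ with probability at least $1-\exp(-N/2)$ \cite[Thm.~II.13]{DS}. For $0<\sigma\leq1$ let $v=u+\sigma\xi_G$ and $\phi_t=\phi+tv$. Note that $\|v-u\|<6\sigma$. The letter $C$ denotes absolute constants, which may change from line to line.

\begin{thm}\label{thm:quant}
Let $0<\epsilon\leq1$. Outside an event of probability at most
\begin{equation}\label{prob}
J^2\Lambda^{Ck}\sigma^{-2k}\,(C\epsilon)^{N-3k}\,(1+\log(1/\epsilon)),
\end{equation}
every $\phi_t$, $t\in\R$, is an embedding, and for all $t\in\R$ and $x,y\in M$
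\begin{align}
|\phi_t(x)-\phi_t(y)|&\geq\epsilon\sigma\max\{|t|,\Lambda^{-C}\}\,|x-y|,\label{lip}\\
{\rm reach}(\phi_t(M))&\geq\Lambda^{-C}\epsilon^2\sigma^2(1+|t|).\label{reach}
\end{align}
If $N$ exceeds an absolute multiple of $k\log(\Lambda/\sigma)+\log J$, these bounds hold with $\epsilon$ an absolute constant, with probability at least $1-\exp(-N)$.
\end{thm}

\begin{proof}
For $x\neq y$ define
\begin{gather*}
e=\frac{y-x}{|y-x|},\qquad z=\frac{v(y)-v(x)}{|y-x|},\qquad \omega=|z-(z\cdot e)e|,\\
\theta=\max\{|e-\Pi_xe|,\ \|\Pi_x-\Pi_y\|\}\in[0,1].
\end{gather*}
We show that $\omega\geq\epsilon\sigma$ for all pairs, outside an event of probability at most (\ref{prob}).

\smallskip
\noindent\textbf{Step I: a net of chords.} Let $F_{ij}$ be the set of $(p,q)\in B\times B$ for which $x=\alpha_i(p)$ and $y=\alpha_j(q)$ satisfy $|x-y|\geq\Lambda^{-3}$. Let $F_i$ be the set of $(p,X,s)\in B\times S^{k-1}\times(0,\Lambda^{-2}]$ with $p+sX\in B$; such a triple represents $x=\alpha_i(p)$, $y=\alpha_i(p+sX)$. By (a) and (b), every pair $x\neq y$ is represented in one of these sets. We give each set the maximum of the Euclidean metrics of its factors.

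The first two derivatives of $v\circ\alpha_i$ are bounded by $\Lambda^C$. On $F_i$ we have
\begin{equation}\label{int}
\frac{y-x}{s}=\int_0^1d\alpha_i(p+\lambda sX)X\,d\lambda,\qquad \frac{|y-x|}{s}\geq\frac1\Lambda,
\end{equation}
and there is a similar integral for $(v(y)-v(x))/s$. It follows that $|z|\leq\Lambda^{C_1}$ and that $\omega$ is $\Lambda^{C_1}$-Lipschitz on $F_i$, for an absolute constant $C_1$. The same holds on $F_{ij}$, where the denominators are at least $\Lambda^{-3}$. The vector in (\ref{int}) is within $1/(2\Lambda)$ of $T_xM$, so on $F_i$ we have $|\Pi_xe|\leq1/2$ and $\theta\geq1/2$.

Put $\eta=\epsilon\sigma\Lambda^{-C_1}$, and take a maximal $\eta$-separated subset of each $F_{ij}$ and each $F_i$. There are at most $J^2(C/\eta)^{2k}$ net points in all. If $\omega<\epsilon\sigma$ for some pair, then $\omega\leq2\epsilon\sigma$ at some net point.

\smallskip
\noindent\textbf{Step II: few chords have small $\theta$.} Let $\mu(s)$ be the number of net points with $\theta\leq s$. We claim that
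\begin{equation}\label{count}
\mu(s)\leq J^2\Lambda^{Ck}\,s\,\eta^{-2k}\qquad\text{for }\eta\leq s\leq1.
\end{equation}
For $s>1/(6\Lambda)$ this follows from the total count. Otherwise only the $F_{ij}$ contribute. Put $s'=3\Lambda s\leq1/2$. By (c), the $\eta/2$-neighborhood in $B\times B$ of a net point of $F_{ij}$ with $\theta\leq s$ lies in
\[
\Delta=\{(p,q)\in B\times B:\|\Pi_x-\Pi_y\|\leq s',\ |(I-\Pi_x)(y-x)|\leq s'\}.
\]
Suppose that $(p,q),(p,q')\in\Delta$ and $|q-q'|\leq1/(2\Lambda^2)$. For $X\in T_yM$ we have $|(I-\Pi_x)X|\geq|X|/2$, so Taylor's formula gives
\[
2s'\geq|(I-\Pi_x)(\alpha_j(q')-\alpha_j(q))|
\geq\frac{|q-q'|}{2\Lambda}-\frac{\Lambda|q-q'|^2}{2}\geq\frac{|q-q'|}{4\Lambda}.
\]
Cover $B$ by $\Lambda^{Ck}$ sets of diameter at most $1/(2\Lambda^2)$. For fixed $p$, the slice of $\Delta$ meets each of them in a set of diameter at most $8\Lambda s'$. Hence $\Delta$ fills a fraction at most $\Lambda^{Ck}s^k\leq\Lambda^{Ck}s$ of the volume of $B\times B$. The open $\eta/2$-neighborhoods of the net points are disjoint, and each fills a fraction at least $(\eta/4)^{2k}$. This proves (\ref{count}).

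\smallskip
\noindent\textbf{Step III: the union bound.} Summing over the net and using (\ref{count}),
\[
\sum\min\{1,\epsilon/\theta\}=\epsilon\mu(1)+\epsilon\int_\epsilon^1\frac{\mu(s)}{s^2}\,ds
\leq J^2\Lambda^{Ck}\eta^{-2k}\epsilon\,(1+\log(1/\epsilon)).
\]
By Lemma \ref{lem:ball}, a given net point has $\omega\leq2\epsilon\sigma$ with probability at most $(C\epsilon)^{n-1}\min\{1,\epsilon/\theta\}$; the conditioning costs at most a factor of $2$. Since $n-2k=N-3k$, we obtain (\ref{prob}).

\smallskip
\noindent\textbf{Step IV: conclusion.} Suppose that $\omega\geq\epsilon\sigma$ for all pairs. Then
\[
\frac{|\phi_t(y)-\phi_t(x)|}{|y-x|}=|e+tz|\geq\max\{\epsilon\sigma|t|,\ 1-\Lambda^{C_1}|t|\}.
\]
This gives (\ref{lip}), so $\phi_t$ is an embedding. The distance from $\phi_t(y)-\phi_t(x)$ to $d\phi_t(T_xM)$ is at most $\Lambda^C(1+|t|)|x-y|^2$. For $|x-y|<1/\Lambda$ this is Taylor's formula in a common chart, and otherwise it follows from $|\phi_t|\leq7(1+|t|)$. Together with (\ref{lip}), formula (\ref{fed}) for $\phi_t(M)$ now gives (\ref{reach}). For the last assertion, choose $\epsilon$ so that $C\epsilon=\exp(-6)$ in (\ref{prob}), and note that $N-3k\geq N/2$ under the stated hypothesis.
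\end{proof}

\begin{rem}
The exponent $N-3k$ is optimal for (\ref{lip}). Take the unit sphere $S^k\subset\R^{3k}$. Proposition \ref{prop:low} for $k=1$, and case (A) of Proposition \ref{prop:obs} for $k\geq2$, give a field with a stable double point. Let $u$ be this field rescaled so that $\|u\|=1$, include $\R^{3k}$ in $\R^N$, and fix a small $\sigma$. Let $G'$ consist of the first $3k$ rows of $G$, and $G''$ of the others. For each $G'$ with $\|G'\|\leq1$, there are $x\neq y$ and $t\neq0$ for which the first $3k$ coordinates of $\phi_t(y)-\phi_t(x)$ vanish. The remaining coordinates are $t\sigma|y-x|\,G''(e,0)$. So (\ref{lip}) fails when $\|G''\|\leq1$ and $|G''(e,0)|<\epsilon$. By rotation invariance, the failure probability is at least $c\,\epsilon^{N-3k}$ with $c=c(k,N)>0$.
\end{rem}

\begin{rem}
The power $\sigma^2$ in (\ref{reach}) is also optimal. On the unit circle $x(s)$, let $u=-(\cos s)\,x(s)$. Then $\phi+u$ is a cardioid, with zero velocity and nonzero acceleration at $s=0$. For small $\sigma$, the speed of $\phi_1$ has a local minimum of size $O(\sigma)$ near $s=0$. At that point $\phi_1'\perp\phi_1''$, so the curvature is $|\phi_1''|/|\phi_1'|^2\geq c\,\sigma^{-2}$.
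\end{rem}

\subsection{A Penalty Term that Keeps All Iterates Embedded}
The perturbations can be built into the penalty function once and for all. Assume that the $L^2$ gradient $\nabla P_\phi$ is a smooth normal field which depends continuously on $\phi\in\calE$ in the $C^\infty$ topology. This holds, for example, for the volume, and for a smooth data term such as $-\sum_i\log\int_M\exp(-|\phi-y_i|^2)\,{\rm dvol}_\phi$.

Let $\calF$ be the Fr\'echet space of smooth functions on $\R^N$ with bounded derivatives of every order $\geq 0$. For $f\in\calF$, the weighted volume and its gradient are
\[
Q_f(\phi)=\int_Mf\circ\phi\ {\rm dvol}_\phi,\qquad \nabla Q_f=\Pi(\nabla f)-fH,
\]
where $H$ is the trace of the second fundamental form.

\begin{thm}\label{thm:iter}
Let $N\geq3k+1$ and $\psi_0\in\calE$. There is a residual set of $f\in\calF$ such that, for every sequence $h_0,h_1,\ldots$ of positive rational numbers, the iteration
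\[
\psi_{l+1}=\psi_l-h_l\nabla(P+Q_f)_{\psi_l}
\]
is defined for all $l$, and each segment from $\psi_l$ to $\psi_{l+1}$ lies in $\calE$. In particular, $f$ can be chosen positive and arbitrarily small.
\end{thm}

\begin{proof}
For a finite sequence $h=(h_0,\dots,h_{l-1})$, let $U_h$ be the set of $f$ for which the first $l$ segments lie in $\calE$ and $\psi_0(M),\dots,\psi_l(M)$ are pairwise disjoint. Each $U_h$ is open, by continuity and compactness, and $U_\emptyset=\calF$. There are countably many $h$. By Baire's theorem, it suffices to show that $U_{(h,h_l)}$ is dense in $U_h$.

Let $f\in U_h$, identify $M$ with $\psi_l(M)$, and set $u=-\nabla(P+Q_f)_{\psi_l}$. Choose a cutoff function $\chi$ which equals $1$ near $M$ and has compact support in a tubular neighborhood disjoint from the earlier images. Define
\[
f_G(x+w)=\chi(x+w)\,\xi_G(x)\cdot w
\]
on that neighborhood, and $f_G=0$ elsewhere. Then $f_G\to0$ in $\calF$ as $G\to0$. On $M$ we have $f_G=0$ and $\nabla f_G=\xi_G$. So replacing $f$ by $f-f_G$ leaves $\psi_0,\dots,\psi_l$ unchanged, and changes the next direction to $v=u+\xi_G$. By Theorem \ref{thm:main}(i), the next segment lies in $\calE$ for almost every $G$.

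It remains to separate the new image from the $k$-manifold $M'=\bigcup_{i\leq l}\psi_i(M)$. The map
\[
\calG\times M\times M'\to\nu,\qquad(G,x,y)\mapsto\big(x,\Pi_x(x-y)+h_lv(x)\big),
\]
is a submersion, and its value lies in the zero section if $x+h_lv(x)=y$. The zero section has dimension $k<N-2k$. By Lemma \ref{lem:avoid}, it is missed for almost every $G$.
\end{proof}

Since one $f$ serves for all sequences, the step sizes may be chosen adaptively, for instance by a backtracking line search through rational values.

\section{Discussion}

For $N\geq3k+1$, the need to stay in $\calE$ places no bound on the length of a generic normal step, so the step can be chosen with only the decrease of the penalty in mind. We have not shown that the iterates converge. The constants $J$ and $\Lambda$ in Theorem \ref{thm:quant} belong to the current embedding and may grow along the flow, and a limit of embeddings need not be an embedding.

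For $2k+2\leq N\leq3k$ and a smooth embedding that is not analytic, we have in general only bounded $\tg$ from both sides. The sets $\Sigma_m$ may then have large Hausdorff dimension without containing large submanifolds, and we do not know an exact formula. We also do not know whether the logarithm in (\ref{prob}) is needed for curves. For $k\geq2$ it can be dropped, by keeping the factor $s^k$ in Step II.

\appendix
\section{The Small Ball Estimate}

We use the notation of \S6.1, except that $G$ is not conditioned.

\begin{lem}\label{lem:ball}
For fixed $x\neq y$,
\[
\Pr(\omega\leq2\epsilon\sigma)\leq5\sqrt N\,(10\epsilon)^{n-1}\min\{1,\epsilon/\theta\}.
\]
\end{lem}

\begin{proof}
The Gram matrix of $\hat x,\hat y$ has determinant at least $|x-y|^2$ and trace at most $4$. So its least eigenvalue is at least $|x-y|^2/4$. The rows of $G$ are independent, and therefore for $h\in\R^N$
\[
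{\rm Var}(h\cdot z)\geq\frac{\sigma^2}{4N}\,q(h),\qquad q(h)=|\Pi_xh|^2+|\Pi_yh|^2 .
\]
Let $\lambda_1\geq\lambda_2\geq\cdots$ be the eigenvalues of $q$ restricted to $e^\perp$. Since $q(h)\geq|h|^2$ on $\nu_x\cap e^\perp$, we have $\lambda_{n-1}\geq1$.

We bound $\lambda_n$ in two ways. The form $|\Pi_xh|^2$ on $e^\perp$ has the same nonzero eigenvalues as the form $|w|^2-(w\cdot e)^2$ on $\nu_x$. The latter is at least $|e-\Pi_xe|^2|w|^2$, so $\lambda_n\geq|e-\Pi_xe|^2$. Next, apart from zeros, the eigenvalues of $\Pi_x+\Pi_y$ are $1\pm\cos\beta_i$, where $\beta_1\leq\dots\leq\beta_n$ are the principal angles between $\nu_x$ and $\nu_y$. Its $(n+1)$st largest eigenvalue is thus
\[
1-\cos\beta_n\geq\tfrac12\sin^2\beta_n=\tfrac12\|\Pi_x-\Pi_y\|^2,
\]
and by interlacing this is also a lower bound for $\lambda_n$. Hence $\lambda_n\geq\theta^2/2$.

In an eigenbasis of its covariance, the Gaussian vector $z-(z\cdot e)e\in e^\perp$ has independent coordinates. By the above, $n-1$ of them have variance at least $\sigma^2/(4N)$, and one more has variance at least $\sigma^2\theta^2/(8N)$. Put $l=n-1\geq N/2$. The unit ball of $\R^l$ has volume at most $(2\pi{\rm e}/l)^{l/2}$, where ${\rm e}=\exp(1)$. Bounding the density by its maximum, we see that the first $l$ coordinates lie in the ball of radius $2\epsilon\sigma$ with probability at most $(4\epsilon\sqrt{{\rm e}N/l})^l\leq(10\epsilon)^l$. The additional coordinate has absolute value at most $2\epsilon\sigma$ with probability at most $\min\{1,5\sqrt N\epsilon/\theta\}$. Multiplying the two bounds proves the lemma.
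\end{proof}

\end{document}
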